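# A Short Proof of the Sampling Bound for the Gauss-Newton Hessian of the Multilayer Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sampling theorem of Chen, Reiz, Yu, Bungartz, and Biros for entries of the Gauss-Newton Hessian (GNH) matrix of a fully connected network. The theorem bounds the normalized error of a Monte Carlo estimator with $c$ samples by $(1+\sqrt{8\log(1/\delta)})/\sqrt c$, with probability at least $1-\delta$. Its original proof invokes McDiarmid's inequality. We instead compare two independent runs of the estimator and apply the triangle inequality inside a hyperbolic cosine. A five-line calculation and Markov's inequality then give the same constant for every $\delta\in(0,1)$. No concentration theorem is quoted, and there is no martingale, union bound, or case distinction in $\delta$.

## 1. Introduction

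Let a multilayer perceptron (MLP) have $L$ layers of width $d$, weight matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$, and an entry-wise activation $s$. For each of $n$ labeled points $(x_i^0,y_i)$, the network computes

$$
x_i^\ell=s(W_\ell x_i^{\ell-1}),\qquad \ell=1,\dots,L. \tag{1.1}
$$

The $N=d^2L$ weights form a vector $w$. The loss $f(x_i^L,y_i)$ is convex in its first argument.

**Definition 1.1 (Gauss-Newton Hessian).** With $J_i=\partial_w x_i^L\in\mathbb R^{d\times N}$ and $Q_i=\frac1n\partial^2_{xx}f(x_i^L,y_i)$, the GNH matrix is $H=\sum_{i=1}^n J_i^TQ_iJ_i$.

By convexity we can write $Q_i=R_i^TR_i$ with $R_i\in\mathbb R^{d\times d}$. Set $v_k(i)=R_iJ_ie_k$, and stack $v_k(1),\dots,v_k(n)$ into $v_k\in\mathbb R^{dn}$. Then

$$
H_{km}=\sum_{i=1}^n v_k(i)^Tv_m(i)=v_k^Tv_m. \tag{1.2}
$$

Chen, Reiz, Yu, Bungartz, and Biros [1] approximate this sum by importance sampling. After a precomputation, they obtain any entry to accuracy $\epsilon\|v_k\|\|v_m\|$ in $\mathcal O(n+d/\epsilon^2)$ operations. The subject of this note is their main theorem [1, Theorem 3.2], which supplies the accuracy guarantee.

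### 1.1. Previous work

The relevant arguments are of two kinds. The first treats the absolute error as a function of the samples with bounded differences. Drineas, Kannan, and Mahoney [2] analyze sampled matrix products in this way, and both the product-of-norms probabilities and the factor $1+\sqrt{8\log(1/\delta)}$ appear in their work. The proof in [1] follows the same plan. Its exponential estimate comes from McDiarmid's inequality [7], which is proved with a Doob martingale and a conditional form of Hoeffding's lemma.

The second kind bounds the upper and lower tails of a sum separately. It can use Hoeffding's inequality [4] or a weaker version with an easier proof, based on a quadratic bound for the exponential [6] or on symmetrization [11, §2.1]. Adding the two tails costs a factor of two, so this approach needs a further argument to reach all $\delta\in(0,1)$; see §4.2. Other analyses of sampled matrix products are surveyed in [3].

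The tools we use are known. Symmetrization followed by $\cosh x\le e^{x^2/2}$ is the textbook argument just cited. Panchenko [8] derives concentration of a functional by comparing it with an independent copy. Closest to our calculation is Kontorovich [5, proof of Theorem 1], who uses Jensen's inequality and the monotonicity of $\cosh$ to remove a Lipschitz function from each increment of a martingale. The hyperbolic cosine of a norm, which appears in §4.1, is used by Pinelis [9].

### 1.2. Contributions

Our observation is that the comparison made for each increment in [5] can be made just once, for the whole estimator. If $\tilde H_{km}$ and $\tilde H'_{km}$ come from independent runs, then

$$
\Big|\,|\tilde H_{km}-H_{km}|-|\tilde H'_{km}-H_{km}|\,\Big|\le|\tilde H_{km}-\tilde H'_{km}|.
$$

The difference on the right is already a sum of independent, symmetric, bounded terms, so no martingale has to be constructed. This note provides:

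- a proof of all three assertions of [1, Theorem 3.2], with the same algorithm, hypotheses, and constants;
- an extension of that proof to the Frobenius error of the whole matrix, with no loss in the failure probability.

To keep the account complete, we also derive the two operation counts [1, Theorems 3.1 and 3.5]. The algorithms and the ideas behind those counts belong to [1].

*Outline.* Section 2 lists the elementary facts we need, and §3 contains the theorems of [1] with their proofs. Section 4 gives the extension and compares the available proofs, and §5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for a coordinate vector.

## 2. Background

Every random variable below takes finitely many values. Besides the inequalities of Cauchy-Schwarz, Jensen, and Markov, we use two facts about $\cosh$.

First, call $Y$ *symmetric* if $Y$ and $-Y$ have the same distribution. The difference of two independent, identically distributed (i.i.d.) variables is an example. Averaging the equal numbers $\mathbb E\,e^{Y}$ and $\mathbb E\,e^{-Y}$ gives

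$$
\mathbb E\,e^{Y}=\mathbb E\cosh Y\qquad\text{for symmetric }Y. \tag{2.1}
$$

Second, the series $\cosh x=\sum_{p\ge0}x^{2p}/(2p)!$ and the inequality $(2p)!\ge2^pp!$ show that

$$
\cosh x\ \text{ increases with }|x|,\qquad \cosh x\le e^{x^2/2}. \tag{2.2}
$$

## 3. Fast evaluation of GNH entries

We first recall how one term of (1.2) is retrieved and then analyze the sampling. In the operation counts, the matrices $Q_i$ are given. An arithmetic operation, a uniform random number, and an evaluation of $s$ or its derivative $\dot s$ each have unit cost.

### 3.1. Precomputation algorithm

**Theorem 3.1** ([1, Theorem 3.1]). *After a precomputation with $\mathcal O(dnN)$ work and $\mathcal O(nN)$ storage, any vector $v_k(i)$ is available in $\mathcal O(d)$ operations. Hence any entry $H_{km}$ is available in $\mathcal O(dn)$ operations.*

*Proof.* Run (1.1), and put $u_i^\ell=W_\ell x_i^{\ell-1}$ and $M_i^\ell=\operatorname{diag}(\dot s(u_i^\ell))$. By the chain rule, the $d\times d$ matrices $C_i^\ell=R_i\,\partial x_i^L/\partial u_i^\ell$ satisfy

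$$
C_i^L=R_iM_i^L,\qquad C_i^{\ell-1}=C_i^\ell W_\ell M_i^{\ell-1}.
$$

Computing and keeping all $x_i^\ell$, $R_i$, and $C_i^\ell$ therefore takes $\mathcal O(nLd^3)=\mathcal O(dnN)$ work and $\mathcal O(nLd^2)=\mathcal O(nN)$ storage. If $w_k$ is entry $(\mu,\nu)$ of $W_\tau$, then $\partial u_i^\tau/\partial w_k=(x_i^{\tau-1})_\nu\, e_\mu$. Thus

$$
v_k(i)=(x_i^{\tau-1})_\nu\;C_i^\tau e_\mu, \tag{3.1}
$$

which is a stored number times a stored column. ∎

### 3.2. Monte Carlo algorithm

**Algorithm 3.1** (from [1]). Given indices $k,m$ and a sample size $c\ge1$:

1. Compute $S=\sum_{i=1}^n\|v_k(i)\|\|v_m(i)\|$. If $S=0$, return $0$.
2. Draw $t_1,\dots,t_c$ independently from $\{1,\dots,n\}$ with probabilities $P(t)=\|v_k(t)\|\|v_m(t)\|/S$.
3. Return

$$
\tilde H_{km}=\frac1c\sum_{j=1}^cX_j,\qquad X_j=\frac{v_k(t_j)^Tv_m(t_j)}{P(t_j)}.
$$

The main theorem describes the output of this algorithm.

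**Theorem 3.2 (Sampling error;** [1, Theorem 3.2]**).** *For all $k,m$ and $c\ge1$:*

- $\mathbb E[\tilde H_{km}]=H_{km}$;
- $\operatorname{Var}[\tilde H_{km}]=\mathbb E\,|H_{km}-\tilde H_{km}|^2\le\frac1c\|v_k\|^2\|v_m\|^2$;
- *for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|H_{km}-\tilde H_{km}|\le\frac{\eta}{\sqrt c}\,\|v_k\|\|v_m\|,\qquad \eta=1+\sqrt{8\log(1/\delta)}.
$$

*Proof.* If $S=0$, every term of (1.2) vanishes and the output is exact. Otherwise, put $B=\|v_k\|\|v_m\|$. The $X_j$ are i.i.d., and two uses of Cauchy-Schwarz give

$$
|X_j|\le S\le B. \tag{3.2}
$$

*Mean.* Indices with $P(t)=0$ contribute nothing to (1.2), so $\mathbb E\,\tilde H_{km}=\mathbb E X_1=H_{km}$.

*Variance.* By independence and (3.2), $\operatorname{Var}[\tilde H_{km}]=\operatorname{Var}[X_1]/c\le\mathbb E[X_1^2]/c\le B^2/c$.

*Concentration.* Let $Z=\sqrt c\,(\tilde H_{km}-H_{km})/B$. The variance bound gives $\mathbb E|Z|\le(\mathbb E Z^2)^{1/2}\le1$. Mark an independent second run with primes. Then $Z-Z'=D_1+\dots+D_c$, where the variables $D_j=(X_j-X_j')/(B\sqrt c)$ are independent and symmetric, and $|D_j|\le2/\sqrt c$. For $\lambda>0$,

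$$
\begin{aligned}
\mathbb E\,e^{\lambda(|Z|-1)}
&\le\mathbb E\,e^{\lambda(|Z|-|Z'|)}
&&\text{(Jensen: }\mathbb E\,e^{-\lambda|Z'|}\ge e^{-\lambda})\\
&=\mathbb E\cosh\big(\lambda(|Z|-|Z'|)\big)
&&\text{(by (2.1))}\\
&\le\mathbb E\cosh\big(\lambda(Z-Z')\big)
&&\text{(triangle inequality and (2.2))}\\
&=\mathbb E\,e^{\lambda(Z-Z')}=\textstyle\prod_{j=1}^c\mathbb E\cosh(\lambda D_j)
&&\text{(independence and (2.1))}\\
&\le e^{2\lambda^2}
&&\text{(by (2.2)).}
\end{aligned}
\tag{3.3}
$$

Markov's inequality with $\lambda=(\eta-1)/4$ now yields

$$
\Pr\big[|Z|\ge\eta\big]\le e^{2\lambda^2-\lambda(\eta-1)}=e^{-(\eta-1)^2/8}=\delta.\qquad∎
$$

**Theorem 3.3 (Cost of sampling;** [1, Theorem 3.5]**).** *After the precomputation of Theorem 3.1, all norms $\|v_k(i)\|$ can be found with $\mathcal O(nN)$ work. For fixed $\delta$ and any $\epsilon\in(0,1]$, each entry can then be estimated to within $\epsilon\|v_k\|\|v_m\|$, with probability at least $1-\delta$, in $\mathcal O(n+d/\epsilon^2)$ operations.*

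*Proof.* The column norms of all the $C_i^\ell$ cost $\mathcal O(nLd^2)=\mathcal O(nN)$. By (3.1), each of the $nN$ norms $\|v_k(i)\|$ then costs $\mathcal O(1)$.

For a given entry, forming $P$ costs $\mathcal O(n)$. The alias method [10] samples from any distribution on $n$ points with $\mathcal O(n)$ setup and $\mathcal O(1)$ work per draw. Each $X_j$ costs $\mathcal O(d)$, so the total is $\mathcal O(n+dc)$. Take $c=\lceil\eta^2/\epsilon^2\rceil$ in Theorem 3.2. ∎

## 4. Extension and comparison

The proofs above do not depend on this section.

### 4.1. Error of the whole matrix

In [1, Remark 3.3], a Frobenius bound is obtained by summing the entry-wise bounds, which requires them to hold simultaneously. Applying (3.3) to matrices gives the bound directly, with failure probability $\delta$.

**Theorem 4.1.** *Form $\tilde H$ by running Algorithm 3.1 independently for every entry, with $c$ samples each. For $\delta\in(0,1)$ and $\eta$ as in Theorem 3.2, with probability at least $1-\delta$,*

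$$
\|H-\tilde H\|_F\le\frac{\eta}{\sqrt c}\operatorname{trace}(H).
$$

*Proof.* Assume $H\ne0$, since otherwise the output is exact. Let $X_j\in\mathbb R^{N^2}$ collect the $j$th summands of all entries. These vectors are i.i.d. with mean $H$. By (3.2),

$$
\|X_j\|\le\Big(\sum_{k,m}\|v_k\|^2\|v_m\|^2\Big)^{1/2}=\operatorname{trace}(H)=:B.
$$

Define $Z$, $Z'$, and $D_j$ as before, so that $\|D_j\|\le 2/\sqrt c$. Summing the variance bounds gives $\mathbb E\|Z\|^2\le1$. With norms in place of absolute values, only the fourth line of (3.3) needs a replacement, namely

$$
\mathbb E\cosh\|\lambda(D_1+\dots+D_c)\|\le\prod_{j=1}^c\mathbb E\cosh\|\lambda D_j\|.
$$

Because the $D_j$ are independent and symmetric, this follows by removing one summand at a time with the inequality

$$
\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\le\cosh\|a\|\,\cosh\|b\|. \tag{4.1}
$$

To prove (4.1), put $\alpha=\|a\|^2+\|b\|^2$ and $\beta=2a^Tb$. The left side equals

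$$
\sum_{p\ge0}\frac{(\alpha+\beta)^p+(\alpha-\beta)^p}{2\,(2p)!},
$$

a series in $\alpha$ and $\beta^2$ with nonnegative coefficients. Replacing $\beta$ by $2\|a\|\|b\|$ cannot decrease it. The result is $\frac12\cosh(\|a\|+\|b\|)+\frac12\cosh(\|a\|-\|b\|)$, which is the right side of (4.1).

Thus $\mathbb E\,e^{\lambda(\|Z\|-1)}\le e^{2\lambda^2}$, and Markov's inequality finishes the proof as in Theorem 3.2. ∎

### 4.2. Summary and contrast with other proofs

We compare proofs of Theorem 3.2, counting the work inside any concentration theorem they quote. All of them use the variance bound and an exponential Markov inequality.

*Bounded differences.* The route of [1, 2] first bounds the effect of changing one sample on the absolute error. The quoted inequality then decomposes that error into martingale increments, bounds their conditional ranges, estimates their conditional exponential moments, and iterates. The display (3.3) replaces all of these steps.

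*Two tails.* Given (3.2), Hoeffding's inequality yields $\Pr[|Z|\ge\eta]\le2e^{-\eta^2/2}$. This is sharper than required for small $\delta$, but it tends to $2e^{-1/2}>1$ as $\delta\to1$. To obtain the full theorem, one adds Chebyshev's bound $\eta^{-2}$ and checks that the two estimates together cover $(0,1)$. The easier versions of Hoeffding's inequality carry the same factor of two and need the same repair.

*Two runs.* In (3.3), one independent copy serves three purposes. It produces the shift by $1$ in $\eta$, it removes the absolute value without a factor of two, and it makes the summands symmetric. The calculation is essentially the textbook symmetrization bound for a single tail with one triangle inequality inserted, and it already gives the complete statement.

**Table 1.** Further ingredients in complete proofs of Theorem 3.2.

| Ingredient | Bounded differences | Two tails | Two runs |
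|---|:-:|:-:|:-:|
| Martingale and conditional estimates | yes | no | no |
| Separate exponential-moment lemma for a centered term | yes | yes | no |
| Union bound | no | yes | no |
| Second tail estimate and cases in $\delta$ | no | yes | no |

## 5. Conclusions

The sampling theorem of [1] follows from the bound $|X_j|\le\|v_k\|\|v_m\|$ on a single sample and a comparison of two independent runs. One further inequality extends the argument to the whole GNH matrix. The gain is in simplicity: we recover the constant $8$ stated in [1], while the sharp form of McDiarmid's inequality would lower it to $2$.
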